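\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Perm}{\mathcal{P}_n}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Rk}{\mathcal{R}_{\mathsf{known}}}
\newcommand{\Rp}{\mathcal{R}_{\mathsf{perm}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\bf\LARGE The Price of an Unknown Permutation in Denoising}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In linear regression with $n$ samples and $m$ responses, shuffling the
data adds a term of order at most $\sigma^2(\log n)/m$ to the minimax
denoising rate. Pananjady, Wainwright and Courtade conjectured that
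general function classes behave in the same way. We show that they do
not. The largest increase in minimax risk, over all classes, is
$\sigma^2\erf\big(\log(n!)/(2\sqrt{nm})\big)+O(\sigma^2/\sqrt{nm})$.
Shuffling preserves consistency for every class if and only if
$m\gtrsim n\log^2 n$. Below this threshold, an explicit family with
an i.i.d.\ design has vanishing risk when the permutation is known, yet
no estimator asymptotically improves on the raw data when it is
unknown. We also prove two corrected forms of the conjecture, one
allowing extra noise and one for star-shaped classes, and construct
examples showing that both are sharp.
\end{abstract}

\section{Introduction}

A regression model relates covariates $a_i\in\real^d$ to responses
$y_i\in\real^m$ through an unknown member $f^*$ of a function class
$\Fc$. We study how much harder it is to denoise the responses when
their correspondence with the covariates has been lost. Write
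$f(A)\in\real^{n\times m}$ for the matrix with rows
$f(a_1),\dots,f(a_n)$. The observation is
\begin{align}
\label{eq:model}
Y=\Pi^*f^*(A)+\sigma W,
\end{align}
where $\Pi^*$ belongs to the set $\Perm$ of permutation matrices, $W$
has i.i.d.\ standard Gaussian entries, and $A$ and $\sigma$ are known.
Two instances are useful to keep in mind.

\begin{example}[Linear maps]
For $f(A)=AX$, Pananjady, Wainwright and Courtade~\cite{PWC} proved
that the normalized minimax risk lies between constant multiples of
\begin{align*}
\sigma^2\Big(\frac{\rank(A)}{n}+\frac1m\Big)\qquad\text{and}\qquad
\sigma^2\Big(\frac{\rank(A)}{n}+\frac{\log n}{m}\Big),
\end{align*}
provided that the design is not too flat. The first summand is the rate
for unshuffled data, and the second is negligible once $m\gg\log n$.
\end{example}

\begin{example}[Coded messages without headers]
If $\Fc$ is finite, each matrix $f(A)$ is a codeword sent in $n$
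packets of length $m$. Model~\eqref{eq:model} then describes a receiver
that gets the packets without sequence numbers, as in the header-free
networks discussed in~\cite{PWC}. A sequence number takes about
$\log_2 n$ bits, so one might again expect its loss to be harmless when
$m\gg\log n$.
\end{example}

The quantities to be compared are the two minimax risks
\begin{subequations}
\begin{align}
\Rk(\Fc,\sigma)&:=\frac1{nm}\inf_{\widehat Y}\ \sup_{f^*\in\Fc,\ \Pi^*=I}\EE\|\widehat Y-\Pi^*f^*(A)\|^2,\\
\Rp(\Fc,\sigma)&:=\frac1{nm}\inf_{\widehat Y}\ \sup_{f^*\in\Fc,\ \Pi^*\in\Perm}\EE\|\widehat Y-\Pi^*f^*(A)\|^2,
\end{align}
\end{subequations}
where the infima range over all estimators. The choice $\widehat Y=Y$
shows that $\Rk\le\Rp\le\sigma^2$.

In Section~4.1 of~\cite{PWC}, it is conjectured that the linear case is
typical of parametric and non-parametric classes. For diverse
covariates and a rich class, the permuted rate should equal the
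unpermuted rate plus a constant or logarithmic term for the
permutation. In the normalization of their Theorem~1, this predicts
\begin{align}
\label{eq:conj}
\Rp(\Fc,\sigma)\lesssim\Rk(\Fc,\sigma)+\sigma^2\,\frac{\log n}{m}.
\end{align}
We show that~\eqref{eq:conj} fails by a polynomial factor, and determine
what holds in its place.

Decompositions of this kind are known for particular classes, notably in
seriation~\cite{FMR} and isotonic regression with unknown
permutations~\cite{PS}. Other recent work on shuffled regression
concerns recovery and detection in the linear model~\cite{LWX,GWX}, or
estimation of a monotone link~\cite{DM}. For unrestricted classes, the
closest tool we know of is aggregation. When $\Fc$ is a linear space,
exponential weights choose among the $n!$ models at an additive cost of
$4\sigma^2\log(n!)/(nm)$~\cite{LB}. For other classes, one can split $Y$
into two noisier copies, fit on one and aggregate on the
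other~\cite{Nem}. This gives~\eqref{eq:conj} with
$\Rk(\Fc,\sqrt2\sigma)$ on the right. Our results show that the change
of noise level cannot be removed.

Our examples use ideas from channel coding. The estimation error of a
good code jumps at a critical noise level~\cite{MGS}, a behavior also
studied as the all-or-nothing phenomenon~\cite{NZ}, and the width of the
jump has been examined by Dytso et al.~\cite{Dytso}. For codes without a
power constraint, Poltyrev~\cite{Pol} found the critical density of
codewords, and Ingber, Zamir and Feder~\cite{IZF} found its Gaussian
fluctuations. We also use a standard averaging argument for modular
codes~\cite{Loe}. What we add is a construction in which a code and its
orbit under $\Perm$ lie on opposite sides of the jump, together with a
proof that no class can do worse.

\subsection{Our contributions}

Our main result determines the largest possible value of $\Rp-\Rk$,
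including the constant, for all $n$ and $m$. It is of order
$\sigma^2\min\{1,\sqrt{n/m}\,\log n\}$. The extremal class is a family
of sawtooth waves evaluated at i.i.d.\ covariates. It
refutes~\eqref{eq:conj} whatever the constants, and it locates the
threshold for consistency at $m\asymp n\log^2n$. Next, we find the sharp
trade-off between the permutation term and an inflation of the noise
level. Lastly, we prove~\eqref{eq:conj} for star-shaped classes. Even
there, the difference $\Rp-\Rk$ can be of order
$\sigma^2\sqrt{(\log n)/m}$, at all noise levels at once.
Section~\ref{sec:main} states these results, and
Section~\ref{sec:proofs} proves them.

\paragraph{Notation:} Throughout, $n\ge2$, logarithms are natural, and
\[
N:=nm,\qquad H:=\log(n!),\qquad\text{so that}\quad \tfrac12n\log n\le H\le n\log n.
\]
We identify $\real^{n\times m}$ with $\real^N$ and write $\|\cdot\|$ for
the Euclidean norm. We set $\Theta:=\{f(A):f\in\Fc\}$ and
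$\Perm\Theta:=\bigcup_{\Pi\in\Perm}\Pi\Theta$. For any design with
distinct rows, every nonempty subset of $\real^{n\times m}$ arises as
$\Theta$ for some class. The error function is
$\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$. The letters $c,C$ stand for
positive universal constants, not always the same ones.

\section{Main results}
\label{sec:main}

We begin with the worst case over all classes and the example that
attains it. We then turn to two settings in which a form
of~\eqref{eq:conj} survives.

\subsection{The price of a permutation}

\begin{theorem}
\label{thm:price}
For all $n\ge2$, $m\ge1$ and $\sigma>0$, and every design with distinct
rows,
\begin{align}
\label{eq:price}
\left|\ \sup_{\Fc}\frac{\Rp(\Fc,\sigma)-\Rk(\Fc,\sigma)}{\sigma^2}
-\erf\Big(\frac{\log(n!)}{2\sqrt{nm}}\Big)\right|\le\frac{C}{\sqrt{nm}}.
\end{align}
\end{theorem}

As $n\to\infty$, the right side is negligible compared with the error
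function, uniformly in $m$. Thus the supremum tends to $1$ when
$m\ll n\log^2n$, and it is asymptotic to $\sqrt{n/(\pi m)}\,\log n$ when
$m\gg n\log^2n$. In the latter regime it exceeds $(\log n)/m$ by a
factor of order $\sqrt{nm}$.

The formula has a simple interpretation. Up to $O(N^{-1/2})$, the error
function in~\eqref{eq:price} is the probability that $\|W\|^2$ lies in
$[N-H,N+H]$. A well-spread set of signals can be decoded precisely when
$\|W\|^2$ is below a threshold determined by the density of the set.
Multiplying the density by $n!$ lowers this threshold by $2H$. Whenever
$\|W\|^2$ falls between the two thresholds, losing the permutation
raises the squared error from $0$ to about $\sigma^2N$.

\subsection{An extremal class, and consequences for rates}

Take $d=2m$ and write a covariate as a pair
$(\alpha,\beta)\in[0,1)^m\times[0,1)^m$. With $\{\cdot\}$ denoting the
coordinatewise fractional part, consider the sawtooth waves
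\begin{align}
\label{eq:saw}
f_j(\alpha,\beta):=\sigma N^3\,\{j\alpha+\beta\},\qquad
\Fc_J:=\{f_1,\dots,f_J\}.
\end{align}
The only unknown parameter is the integer frequency $j$.

\begin{theorem}
\label{thm:saw}
Let the covariates be i.i.d.\ uniform on $[0,1)^{2m}$, and set
$\tau:=\frac18\min\{H^2/N,\,N/4\}$. There is an integer $J=J(n,m)$ for
which
\begin{align*}
\EE_A\,\Rk(\Fc_J,\sigma)\le C\sigma^2e^{-\tau}
\qquad\text{and}\qquad
\EE_A\,\Rp(\Fc_J,\sigma)\ge\sigma^2\big(1-e^{-\tau}-CN^{-1/2}\big).
\end{align*}
\end{theorem}

For instance, when $m=n$, the risk with a known permutation decays
faster than any power of $n$, while the permuted risk is
$(1-o(1))\sigma^2$. Prediction~\eqref{eq:conj} would give
$\sigma^2(\log n)/n$. For general $m$ we obtain the following.

\begin{corollary}
\label{cor:rates}
For all $n\ge C$, $m\ge1$ and $\sigma>0$, and every design with distinct
rows, some finite class satisfies
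\begin{align*}
\Rk(\Fc,\sigma)\le\frac{\sigma^2}{nm}\qquad\text{and}\qquad
\Rp(\Fc,\sigma)\ge c\,\sigma^2\min\Big\{1,\frac{n\log n}{m}\Big\}.
\end{align*}
\end{corollary}

Hence~\eqref{eq:conj} fails by a factor of order $n$ whenever
$m\ge n\log n$. This remains true if estimators must take values in the
model, as in~\cite{PWC}, since projecting onto the model at most
quadruples the loss. Nor does it help to ask for a richer class.
Appending $m$ further responses that follow an unrestricted linear model
changes $\Rk$ to $\frac12(\Rk+\sigma^2\rank(A)/n)$, and at most halves
$\Rp$.

The next corollary identifies how many responses make shuffling harmless
for consistency.

\begin{corollary}
\label{cor:consistency}
Fix $\sigma$, let $n\to\infty$ with $m=m_n$, and take designs with
distinct rows. The implication
\[
\Rk(\Fc_n,\sigma)\to0\quad\Longrightarrow\quad\Rp(\Fc_n,\sigma)\to0
\]
holds for all sequences of classes if and only if
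$\liminf_n m_n/(n\log^2n)>0$.
\end{corollary}

\subsection{Allowing extra noise}

The class~\eqref{eq:saw} is tuned to the noise level. The next result
shows that every counterexample to~\eqref{eq:conj} has a risk $\Rk$ that
is sensitive to $\sigma$, and quantifies this sensitivity.

\begin{theorem}
\label{thm:noise}
\begin{enumerate}
\item[(a)] For every class and every $\epsilon>0$,
\begin{align*}
\Rp(\Fc,\sigma)\le\Rk\big(\Fc,\sigma\sqrt{1+\epsilon}\big)
+2\sigma^2\Big(1+\frac1\epsilon\Big)\frac HN.
\end{align*}
\item[(b)] Conversely, suppose that $n\to\infty$, $\epsilon\to0$,
$\epsilon H\to\infty$ and $\epsilon N\ge2H$. For any designs with
distinct rows, there are classes such that
\begin{align*}
\Rk\big(\Fc,\sigma\sqrt{1+\epsilon}\big)=o\Big(\frac{\sigma^2H}{\epsilon N}\Big)
\qquad\text{and}\qquad
\Rp(\Fc,\sigma)\ge(2-o(1))\frac{\sigma^2H}{\epsilon N}.
\end{align*}
\end{enumerate}
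\end{theorem}

Part~(a) refines the splitting bound mentioned in the introduction.
Part~(b) shows that both its dependence on $\epsilon$ and its constant
$2$ are optimal.

\subsection{Star-shaped classes}

Call $\Fc$ \emph{star-shaped} if it contains a function $f_0$ such that
$f_0+r(f-f_0)\in\Fc$ for all $f\in\Fc$ and $r\in[0,1]$. Convex classes
are star-shaped. So are \emph{cones}, meaning classes closed under
multiplication by nonnegative scalars.

\begin{theorem}
\label{thm:star}
\begin{enumerate}
\item[(a)] Every star-shaped class satisfies
\[
\sqrt{\Rp(\Fc,\sigma)}\le\sqrt{\Rk(\Fc,\sigma)}+\sigma\sqrt{2H/N}.
\]
\item[(b)] If $n\ge C$ and $C\log n\le m\le n^2$, then for every design
with distinct rows there is a cone $\Fc$ such that
\[
\Rp(\Fc,\sigma)\ge\Rk(\Fc,\sigma)+c\,\sigma^2\sqrt{\frac{\log n}{m}}
\qquad\text{for all }\sigma>0.
\]
\end{enumerate}
\end{theorem}

Since $H/N\le(\log n)/m$, part~(a) proves~\eqref{eq:conj} for
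star-shaped classes. For $m\ge\log n$, it also gives
$\Rp-\Rk\le C\sigma^2\sqrt{(\log n)/m}$, which part~(b) matches. Thus the
additive cost $\sigma^2(\log n)/m$ enjoyed by linear spaces does not
extend even to scale-invariant classes.

\section{Proofs}
\label{sec:proofs}

For a nonempty subset $T$ of a Euclidean space, let $\MM(T)$ be the
unnormalized minimax risk for estimating $\theta\in T$ from $\theta+W$.
Then
\begin{align}
\label{eq:scale}
N\Rk(\Fc,\sigma)=\sigma^2\MM(\Theta/\sigma),\qquad
N\Rp(\Fc,\sigma)=\sigma^2\MM(\Perm\Theta/\sigma),
\end{align}
so we may take $\sigma=1$. We use two groups of standard facts.

\paragraph{The minimax theorem.} The risk $\MM(T)$ equals the supremum
$B^*$ of the Bayes risks of finitely supported priors on $T$. For finite
$T$, this is the usual separation argument. For general $T$, fix
$\theta_0\in T$ and $\delta>0$, and regard estimators as elements of
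$L^2(\mathbb P_{\theta_0})$. For each $\theta$, those with risk at most
$B^*+\delta$ at $\theta$ form a convex set, which is closed by Fatou's
lemma. These sets have the finite intersection property, and the one for
$\theta_0$ is weakly compact, so they have a common point. Using product
priors, we also obtain $\MM(T_1\times T_2)=\MM(T_1)+\MM(T_2)$.

\paragraph{The chi-square law.} Let $S:=\|W\|^2\sim\chi^2_N$, with
density $p$. Define $h(s):=2s\,p(s)$, which is proportional to
$s^{N/2}e^{-s/2}$. Then $h'(s)=(N-s)p(s)$, and therefore
\begin{align}
\label{eq:h}
h(t)=\EE[(S-N)\Ind\{S>t\}]\le h(N)=\tfrac12\EE|S-N|\le\sqrt{N/2}.
\end{align}
Chernoff's bound and the inequality $x-\log(1+x)\ge x^2/4$ on $[0,1]$
give
\begin{align}
\label{eq:tail}
\max\Big\{\Pr\{S\ge N+u\},\ \Pr\{S\le N-u\},\ \frac{h(N+u)}{h(N)}\Big\}
\le e^{-u^2/(8N)}\qquad(0\le u\le N).
\end{align}
Finally, by the Berry--Esseen theorem, the laws of $S$ and
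$\mathcal N(N,2N)$ differ by at most $C/\sqrt N$ on any interval.

\subsection{Proof of Theorem~\ref{thm:price}}

The upper bound rests on an identity. For any prior, the reduction in
Bayes risk from revealing the permutation equals the covariance between
$\|W\|^2$ and the negative log posterior probability of the true
permutation. A weighted form of this identity yields the exact constant.
The lower bound follows from a first and second moment analysis of the
class~\eqref{eq:saw}.

\subsubsection{Proof of upper bound}

We exhibit an interval $\mathcal I$ of length $2H$ such that
\begin{align}
\label{eq:ub}
\MM(\Perm\Theta)\le\MM(\Theta)+N\Pr\{S\in\mathcal I\}+5\sqrt N.
\end{align}
This suffices, because $\mathcal N(N,2N)$ assigns mass at most
$\erf(H/(2\sqrt N))$ to any such interval. We may assume that $N\ge4$,
since otherwise~\eqref{eq:ub} is trivial.

Fix a finitely supported prior on $\Perm\Theta$. For each point $\theta$
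in its support, choose a permutation $\Pi$ with $\theta\in\Pi\Theta$.
This defines a random pair $(\Pi,\theta)$, and we set $Y=\theta+W$. For
each $\pi$ with $\Pr\{\Pi=\pi\}>0$, define
\[
\mu(y):=\EE[\theta\mid Y=y],\quad
\mu_\pi(y):=\EE[\theta\mid Y=y,\Pi=\pi],\quad
\ell_\pi(y):=-\log\Pr\{\Pi=\pi\mid Y=y\}.
\]
Let $v(y)$ and $v_\pi(y)$ be the traces of the two corresponding
posterior covariance matrices. Differentiating the Gaussian mixtures
gives
\begin{align}
\label{eq:derivs}
\operatorname{div}\mu=v,\qquad\operatorname{div}\mu_\pi=v_\pi,\qquad
\nabla\ell_\pi=\mu-\mu_\pi.
\end{align}
The Bayes risks without and with knowledge of $\Pi$ are $B:=\EE v(Y)$
and $B_0:=\EE v_\Pi(Y)$. Each set $\pi\Theta$ is isometric to $\Theta$,
so $B_0\le\MM(\Theta)$. By the minimax theorem, it remains to bound
$B-B_0$.

Write $\ell:=\ell_\Pi(Y)$, $D:=\mu(Y)-\mu_\Pi(Y)$ and
$G:=\langle W,D\rangle$. Orthogonality of conditional expectations gives
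$\EE\|D\|^2=B-B_0\le N$. Moreover, $\ell\ge0$ and
$\EE[e^\ell\mid Y]\le n!$. Hence $\Pr\{\ell>H+x\}\le e^{-x}$, and
\begin{align}
\label{eq:ell}
\EE(\ell-H)_+^2\le2.
\end{align}

\paragraph{Two integrations by parts.} Let $\psi$ and $\chi$ be bounded
Lipschitz functions. Condition on $(\Pi,\theta)$ and integrate by parts
in $W$, using~\eqref{eq:derivs}. This is legitimate because $D$ and its
derivatives are bounded. We obtain
\begin{subequations}
\begin{align}
\label{eq:ibp1}
\EE[\psi(S)G]&=\EE\big[\ell\cdot\big((S-N)\psi(S)-2S\psi'(S)\big)\big]
=-\EE\Big[\ell\cdot\frac{(h\psi)'(S)}{p(S)}\Big],\\
\label{eq:ibp2}
\EE[\chi(S)G]&=\EE\big[\chi(S)\,(v(Y)-v_\Pi(Y))\big]+2\,\EE[\chi'(S)G].
\end{align}
\end{subequations}
Constant weights give the identity announced above:
$B-B_0=\EE G=\operatorname{Cov}(\ell,S)$.

\paragraph{Choice of weights.} Set $s_-:=2H/(e^{2H/N}-1)$,
$s_+:=s_-+2H$ and $\mathcal I:=(s_-,s_+)$. Then
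$\frac N2\log(s_+/s_-)=H$, so $h(s_-)$ and $h(s_+)$ have a common value
$\eta$. Since $h$ is unimodal with mode $N$, we have
$\mathcal I=\{h>\eta\}$ and $s_-<N<s_+$. Take
\[
\psi:=\min\{1,\eta/h\},\qquad\chi:=1-\psi.
\]
Then $h\psi=\min\{h,\eta\}$, and~\eqref{eq:ibp1} becomes
$\EE[\psi(S)G]=\EE[\ell\cdot(S-N)\Ind\{S\notin\mathcal I\}]$. The
contribution of $\{S\le s_-\}$ is nonpositive. On $\{S\ge s_+\}$, use
$\ell\le H+(\ell-H)_+$. By~\eqref{eq:h},~\eqref{eq:ell} and the
Cauchy--Schwarz inequality,
\begin{align}
\label{eq:psi}
\EE[\psi(S)G]\le H\eta+2\sqrt N.
\end{align}

We now bound the two terms in~\eqref{eq:ibp2}. First,
\[
N\,\EE\chi(S)=N\int_{\mathcal I}\Big(p(s)-\frac\eta{2s}\Big)ds
=N\Pr\{S\in\mathcal I\}-H\eta.
\]
The posterior variance is at most the posterior second moment about $Y$,
that is, $v(Y)\le\EE[S\mid Y]$. Jensen's inequality then gives
$\EE(v(Y)-N)_+\le\EE(S-N)_+\le\sqrt N$. As $0\le\chi\le1$ and
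$v_\Pi\ge0$, the first term in~\eqref{eq:ibp2} is at most
$N\,\EE\chi(S)+\sqrt N$.

For the second term, note that
$|\chi'(s)|\le|h'(s)|/h(s)=|s-N|/(2s)$ and $|G|\le\sqrt S\,\|D\|$. Since
$\EE[1/S]=1/(N-2)$,
\[
2\,\EE|\chi'(S)G|\le\Big(\EE\frac{(S-N)^2}{S}\Big)^{1/2}\sqrt N
=\Big(\frac{2N}{N-2}\Big)^{1/2}\sqrt N\le2\sqrt N.
\]
Altogether, $\EE[\chi(S)G]\le N\Pr\{S\in\mathcal I\}-H\eta+3\sqrt N$.
Adding~\eqref{eq:psi} cancels the term $H\eta$ and
proves~\eqref{eq:ub}. \qed

\subsubsection{Proof of lower bound}

Let $L:=N^3$, and let $\alpha,\beta$ be independent and uniform on
$[0,1)^{n\times m}$. The signals of the class~\eqref{eq:saw} are
\[
\theta_j:=L\{j\alpha+\beta\},\qquad\Theta=\{\theta_1,\dots,\theta_J\}.
\]
They are uniform on the cube $[0,L)^N$. They are also pairwise
independent, because for $j\ne j'$ the difference $(j'-j)\alpha$ is
uniform modulo $1$ and independent of $\theta_j$. Put
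$g(s):=(2\pi)^{-N/2}e^{-s/2}$, so that $W$ has density $g(\|\cdot\|^2)$.
The following lemma has a scale parameter $r_0$ that is needed in later
proofs.

\begin{lemma}
\label{lem:code}
Let $0\le u\le N/2$ and $r_0\ge0.7$ satisfy $n!\,r_0^N\ge e^u$, and take
$J:=\lceil g(N+u)(r_0L)^N\rceil$. Then
\begin{subequations}
\begin{align}
\label{eq:codeub}
\EE\sup_{r\ge r_0}\MM(r\Theta)&\le N\Pr\{S>N+u\}+31\,h(N+u),\\
\label{eq:codelb}
\EE\,\MM(\Perm\Theta)&\ge N\Pr\{S>N-u\}-C\sqrt N.
\end{align}
\end{subequations}
\end{lemma}

Apply the lemma with $r_0=1$ and $u=\min\{H,N/2\}$. By~\eqref{eq:h},
some realization of $\Theta$ satisfies
\[
\MM(\Perm\Theta)-\MM(\Theta)\ge N\Pr\{|S-N|\le u\}-C\sqrt N.
\]
If $u=H$, the Berry--Esseen theorem bounds the probability below by
$\erf(H/(2\sqrt N))-C/\sqrt N$. If $u=N/2$, Chebyshev's inequality bounds
it below by $1-8/N$. In both cases the lower bound follows. \qed

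\medskip
We now prove the lemma. Since $r_0L\ge5.6>\sqrt{2\pi}\,e^{3/4}$, the
number inside the ceiling defining $J$ is at least $1$. Together with
$g(N-u)=e^ug(N+u)$, this gives
\begin{align}
\label{eq:density}
\frac{J}{(r_0L)^N}\le2g(N+u)\qquad\text{and}\qquad
\lambda:=\frac{n!\,J}{L^N}\ge g(N-u).
\end{align}

\paragraph{Proof of inequality~\eqref{eq:codeub}:} Set $t:=N+u$ and fix
$r\ge r_0$. Consider the estimator that returns a point of $r\Theta$
within distance $\sqrt t$ of $Y$ if there is one, and returns $Y$
otherwise. Suppose that the truth is $r\theta_j$. Let $\mathcal E$ be the
event that some $r\theta_{j'}$ with $j'\ne j$ is within distance $\sqrt t$
of $Y$.

Off $\mathcal E$, the loss equals $S\,\Ind\{S>t\}$. On $\mathcal E$, it
is at most $2S+2t\le7N+2(S-2N)_+$. Since
$\EE(S-2N)_+\le h(2N)\le h(t)$, the risk is at most
\begin{align}
\label{eq:riskE}
N\Pr\{S>t\}+3h(t)+7N\Pr\{\mathcal E\}.
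\end{align}
Each difference $\theta_{j'}-\theta_j$ has the form $L(k\alpha+z)$ with
$0<|k|<J$ and $z\in\mathbb Z^N$. The Gaussian measure of a ball
decreases as its center moves away from the origin. Hence, for all $j$
and all $r\ge r_0$,
\[
\Pr\{\mathcal E\}\le\xi:=\sum_{0<|k|<J}\ \sum_{z\in\mathbb Z^N}
\Pr\nolimits_W\big\{\|W-r_0L(k\alpha+z)\|^2\le t\big\}.
\]
Let $V(t)=(\pi t)^{N/2}/\Gamma(N/2+1)$ be the volume of a ball of radius
$\sqrt t$, and note that $g(t)V(t)=h(t)/N$. As $k\alpha$ is uniform
modulo $1$, the first bound in~\eqref{eq:density} yields
\[
\EE\,\xi\le\frac{2J\,V(t)}{(r_0L)^N}\le4g(t)V(t)=\frac{4h(t)}N.
\]
Substituting into~\eqref{eq:riskE} proves the claim. \qed

\paragraph{Proof of inequality~\eqref{eq:codelb}:} By enlarging $C$, we
may assume that $N$ is large enough that
$q:=\Pr\{N-u<S\le2N\}\ge1/3$. Define
\[
w(x):=g(\|x\|^2)\,\Ind\{N-u<\|x\|^2\le2N\}.
\]
For $y\in\real^N$, write $x_{\Pi,j}:=\Pi\theta_j-y$, and set
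\[
Z_0:=\sum_{\Pi,j}w(x_{\Pi,j}),\qquad
Z_1:=\sum_{\Pi,j}w(x_{\Pi,j})\,x_{\Pi,j},\qquad
Z_2:=\sum_{\Pi,j}w(x_{\Pi,j})\,\|x_{\Pi,j}\|^2.
\]
Place the uniform prior on the pairs $(\Pi,j)$. Since $w$ is dominated
by the Gaussian density,
\begin{align}
\label{eq:bayes}
\MM(\Perm\Theta)\ge\frac1{n!\,J}\int\min_z\sum_{\Pi,j}w(x_{\Pi,j})\|x_{\Pi,j}-z\|^2\,dy
=\frac1{\lambda L^N}\int\Big(Z_2-\frac{\|Z_1\|^2}{Z_0}\Big)dy,
\end{align}
with the convention $0/0=0$. The integrand is nonnegative.

Call $y$ \emph{good} if the $n!$ balls of radius $\sqrt{2N}$ centered at
the points $\Pi^{-1}y$ are disjoint and contained in the cube
$[0,L)^N$. A point of the cube can fail to be good in two ways. Either
some coordinate is within $\sqrt{2N}$ of $0$ or $L$, or two entries of
its first column are within $2\sqrt{2N}$ of each other. Such points make
up a fraction at most $(2N+2n^2)\sqrt{2N}/L\le6/\sqrt N$ of the cube.

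Fix a good $y$. Since each $\theta_j$ is uniform, we have
$\EE Z_0=\lambda q$. By~\eqref{eq:h} and Chebyshev's inequality,
\begin{align}
\label{eq:Z2}
\EE Z_2=\lambda\,\EE[S\,\Ind\{N-u<S\le2N\}]
\ge\lambda\big(N\Pr\{S>N-u\}-2-\sqrt N\big).
\end{align}
Every summand of $Z_1$ has mean zero, because $w$ is even. For a given
$j$, at most one permutation has $w(x_{\Pi,j})\ne0$, and the
contributions of different indices $j$ are pairwise independent.
Therefore
\[
\operatorname{Var}(Z_0)\le\lambda\int w^2,\qquad
\EE\|Z_1\|^2\le2N\lambda\int w^2.
\]
For $s\ge N/2$, we have $p(s)=h(s)/(2s)\le1/\sqrt N$. The second bound
in~\eqref{eq:density} then gives
\[
\int w^2\le\int_{N-u}^\infty g(s)p(s)\,ds\le\frac{2g(N-u)}{\sqrt N}\le\frac{2\lambda}{\sqrt N}.
\]
It follows that $\EE\|Z_1\|^2\le4\lambda^2\sqrt N$ and
$\Pr\{Z_0<\lambda q/2\}\le8/(q^2\sqrt N)$. We always have
$\|Z_1\|^2/Z_0\le2NZ_0$. Splitting according to whether
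$Z_0\ge\lambda q/2$, we find
\[
\EE\frac{\|Z_1\|^2}{Z_0}\le\frac{2}{\lambda q}\cdot4\lambda^2\sqrt N
+N\lambda q\cdot\frac8{q^2\sqrt N}\le48\lambda\sqrt N.
\]
Combine this with~\eqref{eq:Z2}, and integrate over the good points
in~\eqref{eq:bayes}. The omitted fraction of the cube costs at most
$6\sqrt N$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:saw} and Corollary~\ref{cor:rates}}

Theorem~\ref{thm:saw} is Lemma~\ref{lem:code} with $r_0=1$ and
$u=\min\{H,N/2\}$, combined with~\eqref{eq:h} and~\eqref{eq:tail}.

For later use, apply Markov's inequality to the nonnegative variables
$\sup_{r\ge r_0}\MM(r\Theta)$ and $N-\MM(\Perm\Theta)$. Whenever
$(u,r_0)$ satisfies the hypotheses of Lemma~\ref{lem:code}, we obtain a
finite set $\Theta$ with
\begin{align}
\label{eq:code}
\sup_{r\ge r_0}\MM(r\Theta)\le CNe^{-u^2/(8N)},\qquad
\MM(\Perm\Theta)\ge N-CNe^{-u^2/(8N)}-C\sqrt N.
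\end{align}
We call such a set a \emph{$(u,r_0)$-code}. We often build a code on
$m_0\le m$ columns, with $N_0:=nm_0$ in place of $N$. Padding it with zero
columns changes neither risk in~\eqref{eq:code}.

For the corollary, take $m_0=\min\{m,\lfloor n(\log n)/128\rfloor\}$,
$r_0=1$ and $u=\min\{H,N_0/2\}$. For large $n$, we have
$u^2/(8N_0)\ge4\log n$ and $N_0\le n^3$. Then~\eqref{eq:code} gives
$\MM(\Theta)\le1$ and $\MM(\Perm\Theta)\ge N_0/2$. Dividing by $N$
completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

\subsubsection{Proof of upper bound}

Take a finitely supported pair $(\Pi,\theta)$ with $\theta\in\Pi\Theta$,
and let $Y_\gamma:=\sqrt\gamma\,\theta+W$. Let $B(\gamma)$ and
$B_0(\gamma)$ be the Bayes risks given $Y_\gamma$ and given
$(Y_\gamma,\Pi)$. Both are nonincreasing in $\gamma$, and $B\ge B_0$.

Guo, Shamai and Verd\'u~\cite{GSV} proved that
$\frac d{d\gamma}I(\theta;Y_\gamma)=\frac12B(\gamma)$ for every
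square-integrable $\theta$, where $I$ denotes mutual information.
Applying this with and without conditioning on $\Pi$ gives
\[
\int_0^1(B-B_0)\,d\gamma=2I(\theta;Y_1)-2I(\theta;Y_1\mid\Pi)=2I(\Pi;Y_1)\le2H.
\]
On the interval $[(1+\epsilon)^{-1},1]$, which has length
$\epsilon/(1+\epsilon)$, the integrand is at least
$B(1)-B_0((1+\epsilon)^{-1})$. Moreover,
$B_0((1+\epsilon)^{-1})\le(1+\epsilon)\MM(\Theta/\sqrt{1+\epsilon})$. The
minimax theorem now yields
\begin{align}
\label{eq:inflate}
\MM(\Perm\Theta)\le(1+\epsilon)\,\MM\big(\Theta/\sqrt{1+\epsilon}\big)+2(1+1/\epsilon)H,
\end{align}
which is part~(a). \qed

\subsubsection{Proof of lower bound}

Set $\delta:=(\epsilon H)^{-1/4}\to0$ and
$m_0:=\lfloor2(1-\delta)H/(\epsilon n)\rfloor\le m$, so that
$N_0=(2-o(1))H/\epsilon$. Take $u=\delta H$ and
$r_0=(1+\epsilon)^{-1/2}$. Eventually $u\le N_0/2$ and $r_0\ge0.7$, and
\[
n!\,r_0^{N_0}\ge e^{H-\epsilon N_0/2}\ge e^u.
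\]
Hence a $(u,r_0)$-code on $m_0$ columns exists. Since
$u^2/N_0\ge\sqrt{\epsilon H}/2\to\infty$, it satisfies
$\MM(r_0\Theta)=o(N_0)$ and $\MM(\Perm\Theta)=(1-o(1))N_0$. Part~(b)
follows from~\eqref{eq:scale}. \qed

\subsection{Proof of Corollary~\ref{cor:consistency}}

If the limit inferior is zero, then $\tau\to\infty$ along a subsequence.
Use~\eqref{eq:code} with $r_0=1$ and $u=\min\{H,N/2\}$ on that
subsequence, and singleton classes elsewhere. Then $\Rk\to0$, whereas
$\limsup\Rp=1$.

Otherwise, $H\le K_0\sqrt N$ for some constant $K_0$. Suppose that
$\widehat\theta$ has worst-case risk $\delta N$ over $\Theta$, with
$\delta\to0$. Fix $K>0$ and set $\epsilon:=K/\sqrt N$. We claim that
$\Rk(\Fc_n,\sqrt{1+\epsilon})\to0$.

Let $\widetilde\theta$ be the projection of $\widehat\theta$ onto the
ball of radius $2\sqrt N$ about $Y$. When $\|Y-\theta\|\le2\sqrt N$, its
loss is at most $\min\{\|\widehat\theta-\theta\|^2,16N\}$. At unit noise,
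this minimum has second moment at most $16\delta N^2$. The likelihood
ratio of $\mathcal N(\theta,(1+\epsilon)I)$ to $\mathcal N(\theta,I)$ has
second moment $(1-\epsilon^2)^{-N/2}$, which is at most $e^{K^2}$ for
large $N$. By the Cauchy--Schwarz inequality, the event
$\|Y-\theta\|\le2\sqrt N$ contributes at most
$4e^{K^2/2}\sqrt\delta\,N$ to the risk at noise variance $1+\epsilon$.

On the complementary event, the loss is at most $4\|Y-\theta\|^2$. This
contributes at most $8\,\EE[S\,\Ind\{S>2N\}]=O(\sqrt N)$, which proves the
claim. Theorem~\ref{thm:noise}(a) now gives $\limsup\Rp\le2K_0/K$, and
$K$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:star}}

\subsubsection{Proof of upper bound}

If $\Theta$ is star-shaped, it contains a translate of
$\Theta/\sqrt{1+\epsilon}$. Hence~\eqref{eq:inflate} gives
\[
\MM(\Perm\Theta)\le(1+\epsilon)\MM(\Theta)+2(1+1/\epsilon)H.
\]
The infimum of the right side over $\epsilon>0$ is
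$(\sqrt{\MM(\Theta)}+\sqrt{2H})^2$. \qed

\subsubsection{Proof of lower bound}

The risk over a cone is governed by its hardest amplitude, in the sense
of the following lemma, which is proved at the end of the section.

\begin{lemma}
\label{lem:cone}
Let $T$ be a bounded set and $e$ a unit vector. For all sufficiently
large $\Lambda$, the cone
$T_\Lambda:=\{r(\Lambda e,\theta):r\ge0,\ \theta\in T\}$ satisfies
$\MM(T_\Lambda)\le2+\sup_{r\ge0}\MM(rT)$.
\end{lemma}

We form $T$ from three blocks of columns. The first two force the
hardest amplitude to be close to $r=1$. At that amplitude, the third is
easy with a known permutation and hard without it.

Set $\epsilon:=\sqrt{H/N}$, which is at most $1/20$ when the constant
$C$ in the theorem is large. The blocks have $\lfloor m/2\rfloor$,
$\lfloor m/10\rfloor$ and $\lfloor\epsilon m\rfloor$ columns, so their
dimensions satisfy
\[
0.45N\le N_1\le N/2,\qquad N/11\le N_2\le N/10,\qquad
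\epsilon N/2\le N_3\le\epsilon N.
\]
Asymptotic notation below refers to $n\to\infty$ and is uniform in $m$.
Note that $N\le n^3$ and $\sqrt N=o(\epsilon N)$.

\paragraph{First block.} Let $\Theta_1$ be an
$(\epsilon N_1/2,\,e^{\epsilon/2})$-code, and set $T_1:=\Perm\Theta_1$.
Here $u^2/N_1\ge H/10$, so~\eqref{eq:code} gives
$\MM(T_1)\ge N_1-o(\epsilon N)$ and
$\sup_{r\ge e^{\epsilon/2}}\MM(r\Theta_1)=o(1)$.
Applying~\eqref{eq:inflate} to $r\Theta_1$, with $e^\epsilon$ in place of
$1+\epsilon$, yields
\[
\MM(rT_1)\le o(1)+2(1+1/\epsilon)H\le3\epsilon N\qquad\text{for all }r\ge e^\epsilon.
\]

\paragraph{Second block.} Let $\rho(x):=\MM([-x,x])$. This function is
nondecreasing, satisfies $\rho(x)\le x^2$, and tends to $1$ as
$x\to\infty$. Since minimax risk is monotone in the noise level, we also
have $\rho(rx)\le r^2\rho(x)$ for $r\ge1$. The function $\rho$ rises from
at most $1/4$ to at least $1/2$ over a fixed multiplicative range of
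arguments. By the pigeonhole principle, there is an $x$ with
$\rho(x)-\rho(e^{-\epsilon/2}x)\ge c\epsilon$. Set $T_2:=[-x,x]^{N_2}$.

\paragraph{Third block.} Let $T_3$ be an
$(H/2,\,e^{-\epsilon/2})$-code. The hypotheses of Lemma~\ref{lem:code}
hold because $\epsilon N_3\le H\le N_3$. Here
$u^2/N_3\ge H^{3/2}/(4\sqrt N)\to\infty$, so
\[
\sup_{r\ge e^{-\epsilon/2}}\MM(rT_3)=o(\epsilon N),\qquad
\MM(\Perm T_3)\ge N_3-o(\epsilon N).
\]

\paragraph{Combining the blocks.} Apply Lemma~\ref{lem:cone} to
$T:=T_1\times T_2\times T_3$, with $e=\mathbf 1/\sqrt n$ occupying one
further column. Pad with zero columns to obtain a cone
$\Theta\subset\real^{n\times m}$, and put $M_*:=N_1+N_2\rho(x)+N_3$.

The vector $e$ and the sets $T_1,T_2$ are invariant under $\Perm$.
Therefore $\Perm\Theta$ contains a copy of
$T_1\times T_2\times\Perm T_3$, and
\[
\MM(\Perm\Theta)\ge M_*-o(\epsilon N).
\]
On the other hand, $\MM(rT)=\MM(rT_1)+N_2\rho(rx)+\MM(rT_3)$ is at most
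\[
\begin{cases}
N_1+N_2\rho(e^{-\epsilon/2}x)+N_3\le M_*-c\epsilon N_2,
 & r\le e^{-\epsilon/2},\\[2pt]
N_1+e^{2\epsilon}N_2\rho(x)+o(\epsilon N)\le M_*-0.2\,\epsilon N+o(\epsilon N),
 & e^{-\epsilon/2}\le r\le e^{\epsilon},\\[2pt]
3\epsilon N+N_2+N_3\le0.3N\le M_*-0.15N,
 & r\ge e^\epsilon.
\end{cases}
\]
The middle case uses $(e^{2\epsilon}-1)N_2\le0.3\,\epsilon N$ and
$N_3\ge\epsilon N/2$. We conclude that
$\MM(\Perm\Theta)-\MM(\Theta)\ge c\epsilon N$ for large $n$. Finally,
$\epsilon\ge\sqrt{(\log n)/(2m)}$ and $\Theta/\sigma=\Theta$ for every
$\sigma$, so part~(b) follows from~\eqref{eq:scale}. \qed

\paragraph{Proof of Lemma~\ref{lem:cone}.} Let $T\subset\real^k$, write
$\bar M:=\sup_r\MM(rT)$, and fix $\delta>0$. Projecting the first block
of the observation onto $e$ gives $\Lambda r+Z$ with
$Z\sim\mathcal N(0,1)$. This estimates the first block with risk $1$. Let
$\hat r$ be the nonnegative integer multiple of $1/\Lambda$ nearest to
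$r+Z/\Lambda$. It is independent of the second block, and
$\zeta:=(r-\hat r)\theta$ satisfies
\[
\|\zeta\|\le\frac{|Z|+1}{\Lambda}\,\sup_{\theta'\in T}\|\theta'\|.
\]
Apply to the second block an estimator $\widehat\theta$ whose risk over
$\hat rT$, at noise variance $1+\delta$, is at most
$(1+\delta)\bar M+\delta$. The density of $\mathcal N(\zeta,I)$ is at most
$(1+\delta)^{k/2}e^{\|\zeta\|^2/(2\delta)}$ times that of
$\mathcal N(0,(1+\delta)I)$. Hence
\[
\EE\|\widehat\theta-\hat r\theta\|^2\le(1+\delta)^{k/2}\,
\EE\big[e^{\|\zeta\|^2/(2\delta)}\big]\,\big((1+\delta)\bar M+\delta\big).
\]
As $\Lambda\to\infty$, the expectation on the right tends to $1$ and
$\EE\|\zeta\|^2\to0$, uniformly in $r$ and $\theta$. Choosing first
$\delta$ small and then $\Lambda$ large gives
$\EE\|\widehat\theta-r\theta\|^2\le\bar M+1$. \qed

\section{Discussion}

Two questions are left open.

\subsection{Allowing a constant multiple of the unpermuted risk}

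Theorem~\ref{thm:price} determines the best remainder $\Delta$ in a
bound $\Rp\le\Rk+\sigma^2\Delta$ valid for all classes. Suppose that
$\Rk$ may instead be multiplied by a fixed constant. For
$m\ll n\log^2n$, Theorem~\ref{thm:saw} shows that the best remainder
still tends to $1$. For larger $m$, our results only place it between
constant multiples of $n(\log n)/m$ and $\sqrt{n/m}\,\log n$. We do not
know its correct order in this regime.

\subsection{Convex classes}

The cone in Theorem~\ref{thm:star}(b) is not convex. For convex classes,
inequality~\eqref{eq:conj} holds by Theorem~\ref{thm:star}(a). It remains
to decide whether their additive cost is always $O(\sigma^2(\log n)/m)$,
as it is for linear spaces, or can reach the order
$\sigma^2\sqrt{(\log n)/m}$ attained by cones.

\end{document}
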